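# Penalized Progressive Tensor Product Approximations can Stagnate for Exponentially Many Steps under Variable Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nouy and Falcó impose bounds on the components of a tensor product approximation by minimizing a penalized functional, one elementary tensor at a time. They prove convergence and observe that it slows down as the penalty parameter $\epsilon$ grows. We prove that the slowdown can be exponential in a power of $\epsilon$, already for matrices. There is a small absolute constant $c>0$ with the following property. For every sufficiently large rational $\epsilon$, there exist a matrix $u\neq0$ of rank at most $\epsilon$ and bounds satisfied by $u$, such that none of the first $\exp(\epsilon^c)$ purely progressive approximations is closer to $u$ than the zero matrix. All minimizations are exact and ties may be broken arbitrarily. The matrices are very large, and the bounds vary from one component to another. On the same data, the construction with one update per step halves the error in $O(\epsilon^2)$ steps.

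*Key words:* Tensor product approximation; Penalization; Greedy algorithm; Lower bound; Pattern matrix; Proper Generalized Decomposition

## 1. Introduction

Separated representations are often computed by adding one elementary tensor at a time. For a matrix $u$ and the canonical norm, this yields the singular value decomposition, and a matrix of rank $r$ is recovered in $r$ steps. The intermediate approximations need not respect bounds $a\le u\le b$ on the components. Nouy and Falcó [8] therefore replace the squared error by

$$J_\epsilon(v)=\frac12\|u-v\|^2+\epsilon\left(\|[a-v]_+\|^2+\|[v-b]_+\|^2\right),\tag{1}$$

where $a$ and $b$ are given tensors, and choose each new term so as to minimize $J_\epsilon$. They prove convergence in finite dimension, with or without updates of the earlier terms. Their computations show that a large $\epsilon$ deteriorates the convergence and that one update per step repairs much of the loss.

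Convergence in infinite dimension was obtained by Cancès, Ehrlacher and Lelièvre [1], together with an exponential rate in finite dimension, and by Falcó and Nouy [3] in Banach spaces. For quadratic functionals, the construction is the pure greedy algorithm in the energy norm. On finite sums of dictionary elements, its error is $O(m^{-1/6})$ whatever the conditioning [2]. The lower bounds of Livshitz and Temlyakov [7] and the sharp exponent $0.182\ldots$ of Klusowski and Siegel [6] are algebraic, and use dictionaries built for the purpose. Stegeman and Comon [11] showed that subtracting a best rank-one approximation can increase the rank of a third-order tensor. None of these results decides whether the cost of the penalty in (1) is polynomial in $\epsilon$.

In this paper, we show that it is not. For every sufficiently large rational $\epsilon$, we construct matrices $a\le u\le b$ with $0<\operatorname{rank}u\le\epsilon$ for which every purely progressive sequence satisfies

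$$\|u-u_m\|\ge\|u\|\qquad\text{for all } m\le\exp(\epsilon^c),\tag{2}$$

with an absolute constant $c>0$. Standard arguments show that $r\exp(O(\sqrt\epsilon\log\epsilon))$ steps always halve the error for an admissible matrix of rank $r$. The form of (2) is thus optimal up to the value of $c$. With updates, $O(\epsilon r)$ steps suffice. The two constructions covered by the convergence theorem of [8] are therefore exponentially far apart in the worst case.

The difficulty is that neither the dictionary nor the form of the functional can be chosen. The functional (1) does not couple the components, moving components towards those of $u$ never increases the penalty, and all rank-one matrices compete at every step. We first design a slow descent along coordinates for an auxiliary function. We then encode each coordinate by many rank-one matrices, and prove that these are the only possible minimizers. The encoding and its Fourier analysis are inspired by Sherstov's pattern matrices [10]. Identifying a minimizer through one large coefficient is an idea familiar from long code tests [5].

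The paper is organized as follows. Section 2 recalls the two constructions and gives the upper bounds. Section 3 introduces the auxiliary descent. Section 4 defines $u$, $a$ and $b$. Section 5 proves (2).

## 2. Constrained tensor product approximations

### 2.1. Definitions

Let $X$ and $Y$ be finite sets and $V=\mathbb R^X\otimes\mathbb R^Y$. Every finite set carries its uniform probability measure, and $(\cdot,\cdot)$ and $\|\cdot\|$ denote the corresponding $L^2$ inner products and norms. Compared with [8, section 5.2], this only multiplies $J_\epsilon$ by a constant. A matrix $G\in V$ acts by $(Gq)(x)=\mathbb E_y\,G(x,y)q(y)$, with operator norm $\|G\|_{op}$. We write $\mathcal R_1=\{p\otimes q\}$ and $[s]_+=\max\{s,0\}$.

We always assume $a\le u\le b$. Then $J_\epsilon(u)=0$, the functional $J_\epsilon$ is $1$-strongly convex, and its gradient $J_\epsilon'$ is $\kappa$-Lipschitz with $\kappa=1+2\epsilon$.

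**Definition 2.1** ([8]). *A purely progressive sequence (C$_\epsilon$MSVD) is given by $u_0=0$ and $u_m=u_{m-1}+w_m$, where $w_m$ minimizes $J_\epsilon(u_{m-1}+w)$ over $w\in\mathcal R_1$. In an updated sequence, each such step is followed by at least one update, which minimizes $J_\epsilon$ over all the factors along one dimension, the other factors being fixed.*

### 2.2. Upper bounds

The following estimates are included for comparison. The first adapts the argument of [2]. The second is the usual argument for corrective greedy methods [4, 9].

**Proposition 2.2.** *Let $u$ have rank $r\ge1$ and let $m\geq 1$.*

*(i) Every purely progressive sequence satisfies*
$$\|u-u_m\|^2\le\kappa\|u\|^2\left(1+\frac{m}{r\sqrt\kappa}\right)^{-1/(1+4\sqrt\kappa)}.$$

*(ii) Every updated sequence satisfies $\|u-u_m\|^2\le4\kappa r\|u\|^2/m$.*

*Proof.* Let $e_m=J_\epsilon(u_m)$, which we may assume positive, and $g_m=\|J_\epsilon'(u_m)\|_{op}$. In both cases, $\|u-u_m\|^2\le2e_m$ and $e_m-e_{m+1}\ge g_m^2/(2\kappa)$. The nuclear norm of $u$ is at most $B_0=\sqrt r\|u\|$.

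(i) Put $B_m=B_0+\sum_{i\le m}\|w_i\|$. Convexity gives $e_m\le g_mB_m$. Since $(J_\epsilon'(u_{m+1}),w_{m+1})=0$, we also have $e_m-e_{m+1}\ge\frac12\|w_{m+1}\|^2$. The geometric mean of the two bounds on $e_m-e_{m+1}$ gives
$$e_{m+1}\le e_m\left(1-\gamma\|w_{m+1}\|/B_m\right),\qquad\gamma=1/(2\sqrt\kappa).$$
Hence $e_mB_m^\gamma$ is non-increasing. Set $y_m=e_m/e_0$ and $s=1+2/\gamma$. From $e_m-e_{m+1}\ge e_m^2/(2\kappa B_m^2)$ and $e_0\ge\frac12\|u\|^2$, we get $y_{m+1}\le y_m(1-y_m^s/(4\kappa r))$. Thus $y_{m+1}^{-s}\ge y_m^{-s}+1/(r\sqrt\kappa)$. We conclude with $e_0\le\frac\kappa2\|u\|^2$.

(ii) Here $u_m$ minimizes $J_\epsilon$ on a linear space, so $(J_\epsilon'(u_m),u_m)=0$ and $e_m\le g_mB_0$. Therefore $1/e_{m+1}\ge1/e_m+1/(2\kappa B_0^2)$. ■

## 3. An auxiliary descent along coordinates

The function constructed here stores its value in cells, whose contents are passed on with little loss, as in a counter-current heat exchanger. Additional penalty terms fix the order of the moves. In this section, $|\xi|$ and $A\cdot\xi$ denote the ordinary Euclidean norm and product, and $(e_i)$ is the canonical basis.

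### 3.1. Definition of the function

Fix an integer $N\ge3$ and put
$$H=100N,\qquad S=400H,\qquad T=HS/2,\qquad U=4HST.$$
We identify a pair of integers $(t,h)$, with $t\in\mathbb Z$ and $0\le h<H$, with the index $i=(t-1)H+h+1$. Its *stage* is $k(i)=\lceil i/T\rceil$. A stage thus comprises $S/2$ consecutive values of $t$. The set of coordinates is $I=\{1,\dots,NT\}$. For $\xi\in\mathbb R^I$, we set $\xi_i=0$ when $i\notin I$.

For each $l\in\{h,2H-1-h\}$, we say that $(t,h)$ *fills* the cell $t-l$ and *drains* the cell $t+l-S$. These four cells are distinct. A cell $c\in\mathbb Z$ is filled once at each time $c+l$, and drained once at each time $c+S-l$, for $0\le l<2H$. Consequently:

(∗) The indices acting on a cell lie in three consecutive stages, and those which fill it lie in earlier stages than those which drain it.

Let $\Psi_c(f)\in[0,2H]$ be the number of indices $i\le f$ in $\mathbb Z$ which fill $c$, minus the number which drain it. Let $A_c\in\{0,\pm1\}^I$ equal $1$ on the coordinates which fill $c$, $-1$ on those which drain it, and $0$ elsewhere. We define
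$$E(\xi)=\sum_{c=1-S}^{NS/2}\mu_c[A_c\cdot\xi]_+^2,\qquad\mu_c=7T(NS-c)\le14TNS.$$

When $f$ passes from $i-1$ to $i=(t,h)$, the level $\Psi_{t-l}$ goes from $l$ to $l+1$, and $\Psi_{t+l-S}$ goes from $l+1$ to $l$. For $i\in I$, the sum $\sum_c\mu_c\Psi_c(f)^2$ therefore decreases by
$$D_i=7T\sum_{l\in\{h,\,2H-1-h\}}(S-2l)(2l+1)\in[6.93U,7U].$$
We also put
$$D_i'=-2\sum_c\mu_c\Psi_c(i)(A_c)_i.$$
This equals $D_i$ minus the weights $\mu_c$ of the four cells of $i$, so $D_i'\in[6.79U,7U]$.

We split $D_i$ into
$$g_i^+=6U-\big(i-(k(i)-1)T\big),\qquad g_i^-=D_i-g_i^+\in[0.93U,1.01U].$$
Since $g_i^-\equiv i\pmod T$, the integers $g_i^-$ are distinct within a stage. Let
$$\varphi_i(s)=\tfrac12s^2+\nu_i[s-\theta_i]_+^2,\qquad1-\theta_i=\frac{2g_i^--1}{D_i'-1},\qquad\nu_i=\frac{D_i'-1}{2(1-\theta_i)}.$$
Then $\frac14<1-\theta_i<\frac13$ and $\nu_i\le14U$. Moreover $\varphi_i(1)=g_i^-$ and $\varphi_i'(1)=D_i'$.

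Finally, with $i^+=(k(i)+2)T$ and $\Lambda=(60NU)^2$, we set
$$F(\xi)=E(\xi)+\sum_{i\in I}\varphi_i(\xi_i)+\Lambda\sum_{i\in I}\left([-\xi_i]_+^2+[\xi_i-1]_+^2+[\xi_{i+1}-\xi_i-\xi_{i^+}]_+^2\right).$$
We call the terms of the last sum *locks*. The function has the form
$$F(\xi)=\frac12|\xi|^2+\sum_\tau\mu_\tau[A_\tau\cdot\xi-\theta_\tau]_+^2,\tag{3}$$
with rational $\mu_\tau>0$, with $\theta_\tau\ge0$, and with nonzero $A_\tau\in\{0,\pm1\}^I$. The following property is read from the definitions:

(∗∗) Each $A_\tau$ is supported in three consecutive stages. Its restriction to a stage either has at most three nonzero components, or is, up to sign, the indicator of the indices $(t,h)$ of that stage with $t-h=c_1$ or $t+h=c_2$, for some integers $c_1,c_2$.

### 3.2. The descent path

The *gain* of coordinate $i$ is $g_i(\xi)=F(\xi)-\min_sF(\xi+se_i)$.

Let $2T\le f\le NT$ and $k_f=\lfloor f/T\rfloor$. A *regular state with front $f$* is the indicator of a set $W\subset I$ which consists of all $i\le f$ with $k(i)\ge k_f-1$, together with any subset of the coordinates of stage $k_f-2$.

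**Lemma 3.1.** *Let $\xi$ be a regular state with front $f$, and let $i\in I$.*

*(i) If $i=f$, or if $k(i)\le k_f-2$ and $\xi_i=0$, then $\partial_iF(\xi)=0$.*

*(ii) If $k(i)=k_f-2$ and $\xi_i=1$, then $g_i(\xi)=g_i^-$, attained at $\xi-e_i$.*

*(iii) If $i=f+1$ and $\xi+e_i$ is regular, then $g_i(\xi)=g_i^+$, attained at $\xi+e_i$.*

*(iv) If $k(i)\ge k_f-1$ and $i\notin\{f,f+1\}$, then $g_i(\xi)\le1$.*

*Proof.* The locks vanish at $\xi$. Indeed, if $i+1\in W$ and $i\in I\setminus W$, then $k(i)\in\{k_f-3,k_f-2\}$, so $i^+\in W$.

Next, $[A_c\cdot\xi]_+=\Psi_c(f)$. This is clear if $W$ contains every index $i\le f$ acting on $c$. Otherwise one such index has stage at most $k_f-2$. By (∗), all indices acting on $c$ are then at most $f$, so $\Psi_c(f)=0$. Again by (∗), if $W$ contains an index filling $c$, it contains all $2H$ indices draining $c$. Hence $A_c\cdot\xi\le0$.

Thus $E$ and its gradient depend only on the front. We have $\partial_fE=-D_f'$, and $\partial_iE=0$ when $k(i)\le k_f-2$. This proves (i). Applying (i) at the regular states $\xi-e_i$ and $\xi+e_i$ proves (ii) and (iii), with respective gains $\varphi_i(1)$ and $D_i-\varphi_i(1)$.

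In (iv), if $i<f$, then $\xi_i=\xi_{i+1}=1$ and $\xi_{i^+}=0$. If $i>f+1$, then $\xi_{i-1}=\xi_i=\xi_{(i-1)^+}=0$. In both cases, the locks at $\xi+se_i$ amount to at least $\Lambda s^2$, for either sign of $s$. Since $|\partial_iF(\xi)|\le56NU+7U\le\sqrt\Lambda$, convexity of the other terms gives $g_i(\xi)\le1/4$. ■

We now define a path $\xi^n=\xi^{n-1}\pm e_{i_n}$. It starts at the indicator $\xi^0$ of $\{1,\dots,2T\}$ and consists of rounds $k=3,\dots,N$. Round $k$ raises the coordinates of stage $k$ from $0$ to $1$ in increasing order. It then lowers those of stage $k-2$ to $0$, in decreasing order of $g_i^-$. All these states are regular and satisfy $|\xi^n|\ge|\xi^0|$. We put
$$\delta_n=2^{-k(i_n)}\left(F(\xi^{n-1})-F(\xi^n)\right).$$
Let $\mathcal X_n$ consist of $\xi^{n-1}$, $\xi^n$, and the minimizers of $F$ on the coordinate lines through these two points.

**Proposition 3.2.** *There is an integer $M$ with $8\le M\le N^{C_1}$, where $C_1$ is absolute, such that:*

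*(i) $|I|\le M$, $\sum_\tau\mu_\tau\le M$, and $F\le M$ on every $\mathcal X_n$.*

*(ii) $\partial_{i_n}F(\xi^n)=0$, and $2^{-k(i)}g_i(\xi)\le(1-1/M)\delta_n$ for $i\ne i_n$ and $\xi\in\{\xi^{n-1},\xi^n\}$.*

*(iii) For each $n$ there is an integer $\underline k_n$, with $\delta_n\ge9\cdot2^{-\underline k_n}$, such that every $\xi\in\mathcal X_n$, and every $A_\tau$ with $A_\tau\cdot\xi>\theta_\tau$, is supported in stages $\ge\underline k_n$.*

*Proof.* Take $M=\lceil\max\{|I|,\sum_\tau\mu_\tau,F(\xi^0),6U\}\rceil$, which is polynomially bounded in $N$. Since $F$ decreases along the path, (i) holds.

In round $k$, the number $2^k\delta_n$ first runs through $6U-1,\dots,6U-T$. It then runs, in decreasing order, through the distinct integers $4g_i^-\in[3.72U,4.04U]$. In the next round, $2^k\delta_n<3U$. Hence $\delta_{n+1}\le(1-1/M)\delta_n$ along the whole path.

Let move $n$ belong to round $k$. On the path, $\xi+e_{f+1}$ is regular whenever $f+1\in I$, so Lemma 3.1 covers all coordinates. For $i\ne i_n$, it leaves three possibilities: $g_i(\xi)=0$; or $2^{-k(i)}g_i(\xi)=\delta_{n'}$ with $n'>n$; or $g_i(\xi)\le1$ and $k(i)\ge k-2$. Since $\delta_n\ge3U2^{-k}$, this proves (ii).

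Only coordinates of stages $\ge k-2$ have a nonzero value or a nonzero gain at $\xi^{n-1}$ and $\xi^n$. Every $\xi\in\mathcal X_n$ is therefore supported in these stages. If $A_\tau\cdot\xi>\theta_\tau\ge0$, the support of $A_\tau$ meets that of $\xi$. By (∗∗), (iii) holds with $\underline k_n=k-4$. ■

## 4. Construction of the tensor and of the bounds

### 4.1. Realization of the auxiliary function by bounds

Let $Q$ be the power of $2$ in $[4M^5,8M^5)$, and let $\epsilon\ge Q^{202}$ be rational. Let $\mathbb F$ be the field with $Q$ elements, and $\chi:\mathbb F\to\{\pm1\}$ a nontrivial additive character. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ of degree at most $3$ in three variables, which has dimension $20$. For an integer $L$ chosen below, consider the group
$$\Omega=(\mathcal P\times\mathcal P)^N\times\mathbb Z/L\mathbb Z,\qquad\omega=\big((s_k,s_k')_{k\le N},\ell\big).$$

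Let $\bar I$ be the set of pairs $\iota=(k,\lambda)$, where $1\le k\le N$ and $\lambda$ is a linear form on $\mathcal P$ with $\lambda(1)=1$. Two distinct such forms are linearly independent. We call $k$ the stage of $\iota$, and define
$$z_\iota(\omega)=\mathbf 1[\lambda s_k=0]\,\chi(\lambda s_k').$$
These functions are orthogonal, with $\mathbb Ez_\iota^2=1/Q$.

Fix an injection of the integers of $[-M,M]$ into $\mathbb F$. To $i=(t,h)\in I$, we attach the image $\zeta_i\in\mathbb F^3$ of $(i,t-h,t+h)$. We identify $i$ with the pair formed by $k(i)$ and the evaluation at $\zeta_i$. Thus $I\subset\bar I$, and we write $z=(z_i)_{i\in I}$.

**Lemma 4.1.** *For every $\tau$, we have $\mathbb P(z=A_\tau)\ge Q^{-120}/2$.*

*Proof.* Consider a stage $k$ met by $A_\tau$, and use (∗∗). If the restriction has at most three nonzero components, take for $s_k$ the polynomial in the first variable with the corresponding roots, and obtain $s_k'$ by interpolation. Otherwise, take for $s_k$ a product of at most two linear factors, in the second and third variables, and for $s_k'$ a constant. In each case, $z=A_\tau$ on stage $k$.

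These choices, in at most three stages, have probability at least $Q^{-120}$. Independently, $z$ vanishes on all other stages with probability at least $1-M/Q$. ■

The rational numbers $\mu_\tau/(Q\epsilon\,\mathbb P(z=\pm A_\tau))$ have sum at most $2MQ^{119}/\epsilon\le1$. We can therefore choose $L$ and disjoint sets $Z_\tau\subset\mathbb Z/L\mathbb Z$ such that
$$\epsilon\,\mathbb P(z=\pm A_\tau,\ \ell\in Z_\tau)=\mu_\tau/Q.$$
We define intervals, all containing $0$, by
$$\mathcal I(\omega)=\begin{cases}\{0\}&\text{if }z=0,\\(-\infty,\theta_\tau]&\text{if }z=A_\tau\text{ and }\ell\in Z_\tau,\\ [-\theta_\tau,\infty)&\text{if }z=-A_\tau\text{ and }\ell\in Z_\tau,\\\mathbb R&\text{otherwise.}\end{cases}$$
With $\phi_\omega(s)=\frac12s^2+\epsilon\operatorname{dist}(s,\mathcal I(\omega))^2$, formula (3) gives
$$\mathbb E\,\phi_\omega(\xi\cdot z)=F(\xi)/Q\qquad\forall\xi\in\mathbb R^I.\tag{4}$$

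### 4.2. Rows and columns

A row $x\in X$ consists of the following data:

- for each $k\le N$, an integer $1\le\beta_k\le2^k$, a vector $\gamma_k\in\mathcal P^{200}$, and $\rho_k,\rho_k'\in\mathcal P$;
- an integer $1\le\beta_0\le L'$ and an element $\ell_0\in\mathbb Z/L\mathbb Z$.

A column $y\in Y$ consists of the following data:

- for each $k\le N$ and $1\le\beta\le2^k$, vectors $\eta_{k\beta},\eta_{k\beta}'\in\mathbb F^{200}$, and $\psi_{k\beta},\psi_{k\beta}'\in\mathcal P$;
- elements $\ell_1,\dots,\ell_{L'}\in\mathbb Z/L\mathbb Z$.

We put $\Delta_n=Q^{-202}\delta_n$, and choose $L'$ so large that $|\Omega|/\sqrt{L'}\le Q^{-3}\sqrt{\Delta_n}$ for all $n$. The element $\omega(x,y)\in\Omega$ is defined by
$$s_k=\rho_k+\psi_{k\beta_k}+\eta_{k\beta_k}\cdot\gamma_k,\qquad s_k'=\rho_k'+\psi_{k\beta_k}'+\eta_{k\beta_k}'\cdot\gamma_k,\qquad\ell=\ell_0+\ell_{\beta_0}.$$
It is uniformly distributed along each row. It is also uniformly distributed along each column, even when all $\beta_k$ and $\gamma_k$ are fixed. Through this map, every function on $\Omega$ is regarded as a matrix.

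**Definition 4.2.** *We set $u=-\xi^0\cdot z$, and we let $a(x,y)$ and $b(x,y)$ be the endpoints of $u(x,y)+\mathcal I(\omega(x,y))$.*

Infinite endpoints can be replaced by sufficiently distant finite ones. This leaves $J_\epsilon$ unchanged on the bounded set $\{v:\frac12\|v-u\|^2\le J_\epsilon(0)\}$, outside which both functionals exceed $J_\epsilon(0)$. The progressive sequences are thus the same, and we keep the infinite endpoints in the proofs.

By (4), a row on which $v-u=\xi\cdot z$ contributes $F(\xi)/Q$, times its measure, to $J_\epsilon(v)$. On this row, $J_\epsilon'(v)$ coincides with
$$G_\xi=\phi_\omega'(\xi\cdot z).$$

A *box* of $\iota=(k,\lambda)\in\bar I$ is a tuple $B=(\iota,\beta,\alpha,\sigma)$ with $1\le\beta\le2^k$, $\alpha\in\mathbb F^{200}$ and $\sigma\in\mathbb F$. Applying $\lambda$ componentwise to $\gamma_k$, we put
$$p_B(x)=\mathbf 1[\beta_k=\beta,\ \lambda\gamma_k=\alpha,\ \lambda\rho_k=\sigma]\,\chi(\lambda\rho_k'),$$
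$$q_B(y)=\mathbf 1[\lambda\psi_{k\beta}+\eta_{k\beta}\cdot\alpha=\sigma]\,\chi(\lambda\psi_{k\beta}'+\eta_{k\beta}'\cdot\alpha).$$
The supports $P_B$ of the $p_B$, for the $2^kQ^{201}$ boxes of $\iota$, partition $X$. Since $\mathbb F$ has characteristic $2$,
$$z_\iota=\sum_{B\text{ box of }\iota}p_B\otimes q_B,\qquad\|p_B\|^2=2^{-k}Q^{-201},\qquad\|q_B\|^2=1/Q.\tag{5}$$

Two distinct functions $p_B$ have disjoint supports or carry distinct characters of the primed variables. The same holds for two distinct functions $q_B$. Both families are therefore orthogonal, and the $q_B$ remain orthogonal on any set defined by the unprimed variables. Moreover, the supports of two distinct $q_B$ are disjoint or independent, so they meet in measure at most $Q^{-2}$.

Let $\Pi$ be the orthogonal projection onto the span of all the $q_B$. With $\hat q_B=\sqrt Q\,(q,q_B)$, we have $\|\Pi q\|^2=\sum_B\hat q_B^2$. A row $x$ *owns* the box $B$ if $B$ is a box of some $i\in I$ and $x\in P_B$. Each row owns $|I|\le M$ boxes. We denote by $\mathcal W_x$ the set of columns where $z(\omega(x,y))=0$. On these columns, $a=u=b$.

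**Lemma 4.3.** *If $\|q\|=1$, then for every row $x$,*
$$\|\mathbf 1_{\mathcal W_x}q\|\ge\Big(\sum_{B\text{ not owned by }x}\hat q_B^2\Big)^{1/2}-\sqrt{M/Q}.$$

*Proof.* Let $q'$ be the projection of $q$ onto the span of the $q_B$ with $B$ not owned by $x$. The complement $O$ of $\mathcal W_x$ is the union of the supports of the $q_B$ with $B$ owned by $x$. It is defined by unprimed variables, and it meets the support of any other $q_B$ in measure at most $M/Q^2$. Hence $\|\mathbf 1_Oq'\|^2\le(M/Q)\|q'\|^2$. It follows that
$$\|q'\|^2=(q,q')\le\left(\|\mathbf 1_{\mathcal W_x}q\|+\sqrt{M/Q}\right)\|q'\|.\qquad■$$

### 4.3. Properties of the gradient

**Lemma 4.4.** *Let $\xi\in\mathcal X_n$ and $\Delta=\Delta_n$, and let $B$ be a box of $i\in I$. Then:*

*(i) $G_\xi q_B=\partial_iF(\xi)\|q_B\|^2p_B$ and $G_\xi^*p_B=\partial_iF(\xi)\|p_B\|^2q_B$.*

*(ii) $\|G_\xi q\|\le\sqrt\Delta\,(M\|\Pi q\|+\|q\|/Q)$ for all $q$.*

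*(iii) If $\partial_iF(\xi)=0$, then $\|\mathbf 1_{P_B}G_\xi\|_{op}\le\sqrt\Delta/Q$.*

*Proof.* The function $G_\xi$ depends only on $(z,\ell)$ and is odd in $z$. For $e\in\mathbb F$, adding the constant $e$ to all the $s_k'$ multiplies it by $\chi(e)$. Replacing one $s_k'$ by $s_k'+es_k$ leaves it unchanged.

Let $\lambda\ne0$ be a linear form, and consider the conditional expectation of $G_\xi$ given $(\lambda s_k,\lambda s_k')$. By the first symmetry, it vanishes if $\lambda(1)=0$, and it is a function of $\lambda s_k$ times $\chi(\lambda s_k')$ if $\lambda(1)=1$. By the second symmetry, that function vanishes where $\lambda s_k\ne0$. Thus, for $\iota=(k,\lambda)\in\bar I$,
$$\mathbb E[G_\xi\mid\lambda s_k,\lambda s_k']=d_\iota z_\iota,\qquad d_\iota=Q\,\mathbb E[G_\xi z_\iota].\tag{6}$$
Differentiating (4) gives $d_i=\partial_iF(\xi)$ for $i\in I$.

(i) Write $B=((k,\lambda),\beta,\alpha,\sigma)$ and fix a row. There are three cases.

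- If $\beta_k=\beta$ and $\lambda\gamma_k=\alpha$, then $q_B$ is a function of $(\lambda s_k,\lambda s_k')$ on this row. By (6), we may replace $G_\xi$ by $d_iz_i$, and (5) gives the first identity.
- If $\beta_k\ne\beta$, then $q_B$ has mean zero and is independent of $\omega$. Both sides vanish.
- If $\beta_k=\beta$ and $\lambda\gamma_k\ne\alpha$, choose $\eta$ with $\chi(\eta\cdot(\lambda\gamma_k+\alpha))=-1$. Adding $\eta$ to $\eta_{k\beta}'$ and $\eta\cdot\gamma_k$ to $\psi_{k\beta}'$ preserves $\omega$ and changes the sign of $q_B$. Both sides vanish again.

For the second identity, fix a column, $\beta_k$ and $\gamma_k$. Then $\omega$ is uniform and $p_B$ is a function of $(\lambda s_k,\lambda s_k')$, so (6) and (5) apply.

(ii) We have $G_\xi=\xi\cdot z+\sum_\tau G_\tau$, where $G_\tau$ equals $\pm2\epsilon[A_\tau\cdot\xi-\theta_\tau]_+$ on $\{z=\pm A_\tau,\ \ell\in Z_\tau\}$ and vanishes elsewhere. By Proposition 3.2(i) and the inequality $2s\le1+s^2$,
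$$Q\sum_\tau\mathbb E|G_\tau|=\sum_\tau2\mu_\tau[A_\tau\cdot\xi-\theta_\tau]_+\le2M.\tag{7}$$

A character of $\Omega$ is the product of $\prod_k\chi(\lambda_ks_k+\lambda_k's_k')$ and of a character of $\mathbb Z/L\mathbb Z$. Let $r_k\in\{0,1,2\}$ be the dimension of the span of $\lambda_k$ and $\lambda_k'$.

The function $G_\tau$ changes sign when a constant $e$ with $\chi(e)=-1$ is added to $s_k'$ in the stages met by $A_\tau$. By Proposition 3.2(iii), every character occurring in $G_\xi$ therefore has $r_k\ge1$ for some $k\ge\underline k_n$. In particular, $d_\iota=0$ in stages below $\underline k_n$. Also $|d_\iota|\le|\xi|+2M\le3M$ by (7). Since $\delta_n\ge9\cdot2^{-\underline k_n}$, every box $B'$ of $\iota$ satisfies
$$|d_\iota|\,\|p_{B'}\|\,\|q_{B'}\|\le M\sqrt\Delta.\tag{8}$$

Group the characters that are trivial in $\ell$ and have $\sum_kr_k=1$ according to their stage and to the line spanned by $\lambda_k,\lambda_k'$. By the computation leading to (6), they contribute exactly $\sum_\iota d_\iota z_\iota$. Write
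$$G_\xi=\sum_{\iota\in\bar I}d_\iota z_\iota+R.$$
The Fourier coefficients of $R$ come from $\sum_\tau G_\tau$, and have modulus at most $1$ by (7).

The matrix of a character is a Kronecker product, with one factor for each stage and one for $\ell$. A trivial factor has operator norm $1$. If $r_k\ge1$, each row of factor $k$ is, up to sign, a character of the column variables. This character is determined by $(\beta_k,\lambda_k\gamma_k,\lambda_k'\gamma_k)$, and the $2^kQ^{200r_k}$ equally likely values of this triple give distinct characters. The factor thus has operator norm $2^{-k/2}Q^{-100r_k}$. In the same way, a nontrivial factor in $\ell$ has operator norm $1/\sqrt{L'}$.

At most $(NQ^{40})^j\le Q^{41j}$ characters trivial in $\ell$ have $\sum_kr_k=j$. Since $\sqrt\Delta\ge3\cdot2^{-\underline k_n/2}Q^{-101}$, we obtain
$$\|R\|_{op}\le2^{-\underline k_n/2}\sum_{j\ge2}Q^{-59j}+\frac{|\Omega|}{\sqrt{L'}}\le Q^{-2}\sqrt\Delta.\tag{9}$$
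Now (ii) follows from (5), (8), (9) and the orthogonality of the two families.

(iii) If $B'$ is a box of $\iota\ne i$, then $(\lambda\gamma_k,\lambda\rho_k)$ is independent of the event $P_{B'}$. Hence $\|\mathbf 1_{P_B}p_{B'}\|\le Q^{-100}\|p_{B'}\|$, and (8) gives $\|\mathbf 1_{P_B}d_\iota z_\iota\|_{op}\le MQ^{-100}\sqrt\Delta$. There are at most $Q^{20}$ such $\iota$, and $d_i=0$. Adding (9) ends the proof. ■

## 5. Stagnation result

**Theorem 5.1 (Stagnation).** *There is an absolute constant $C$ with the following property. For every integer $N\ge3$ and every rational $\epsilon\ge N^C$, there exist finite sets $X,Y$ and matrices $a\le u\le b$ in $\mathbb R^X\otimes\mathbb R^Y$, with $0<\operatorname{rank}u\le N^C$, such that every purely progressive sequence satisfies*
$$\|u-u_m\|\ge\|u\|\qquad\text{for all }m\le2^N.$$

*Proof.* Choose $C$ such that $Q^{202}\le N^C$, and take the data of Definition 4.2. By (5), $\operatorname{rank}u\le6TQ^{201}\le Q^{202}$, and $\|u\|^2=|\xi^0|^2/Q>0$.

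Say that $v\in V$ is *in move $n$* if the boxes of $i_n$ are divided into *done* and *pending* ones, at least one being pending, such that $v-u=\xi^n\cdot z$ on the rows of the done boxes and $v-u=\xi^{n-1}\cdot z$ on the other rows.

The matrix $u_0=0$ is in move $1$. By Lemma 5.2 below and (5), each step turns exactly one pending box into a done box. When none is left, the iterate is in the next move, with all boxes pending. The sequence thus follows the whole path. This takes more than $2^N$ steps, since a coordinate of stage $N$ has $2^NQ^{201}$ boxes.

Throughout, each row of $u_m-u$ is a row of some $\xi^n\cdot z$. Its mean square is $|\xi^n|^2/Q\ge\|u\|^2$, which ends the proof. ■

**Lemma 5.2.** *Let $v$ be in move $n$, with $\xi^n=\xi^{n-1}+\varsigma e_{i_n}$ and $\varsigma=\pm1$. Every minimizer of $J_\epsilon(v+w)$ over $w\in\mathcal R_1$ equals $\varsigma p_B\otimes q_B$ for a pending box $B$.*

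*Proof.* Write $\Delta=\Delta_n$ and $G=J_\epsilon'(v)$. By (4) and (5), adding $\varsigma p_B\otimes q_B$ for a pending box decreases $J_\epsilon$ by exactly $\Delta$. A minimizer $w=p\otimes q$, normalized by $\|q\|=1$, therefore decreases it by at least $\Delta$.

Each row of $G$ is a row of $G_{\xi^{n-1}}$ or of $G_{\xi^n}$. Lemma 4.4(ii) gives
$$\|Gq\|\le\sqrt{2\Delta}\,(M\|\Pi q\|+1/Q),\qquad\|G\|_{op}\le2M\sqrt\Delta.\tag{10}$$

Put $\varpi(x)=\|\mathbf 1_{\mathcal W_x}q\|$. Each $\phi_\omega$ is $1$-strongly convex, and $\phi_\omega(s)=(\frac12+\epsilon)s^2$ where $z=0$. The decrease on row $x$ is thus at most
$$-p(x)(Gq)(x)-\left(\tfrac12+\epsilon\varpi(x)^2\right)p(x)^2\le\frac{(Gq)(x)^2}{2+4\epsilon\varpi(x)^2}.\tag{11}$$
Averaging over $x$ gives $\Delta\le\frac12\|Gq\|^2$ and $\Delta\le\|p\|\|Gq\|$. With (10), we obtain
$$\|\Pi q\|\ge\frac1{2M},\qquad\|p\|\ge\frac{\sqrt\Delta}{2M}.\tag{12}$$

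*Step 1: localization on one box.* There is a box $B$ of some $i\in I$ such that
$$\sum_{B'\text{ not owned by }x}\hat q_{B'}^2\ge M^{-4}\qquad\forall x\notin P_B.$$
Indeed, if a box of a coordinate in $I$ has $|\hat q_B|\ge M^{-2}$, we take that box. Otherwise, (12) shows that the sum is at least $1/(4M^2)-M^{-3}\ge M^{-4}$ for every row, and any such box will do.

Lemma 4.3 and $Q\ge4M^5$ now give
$$\varpi(x)\ge\frac1{2M^2}\qquad\forall x\notin P_B.\tag{13}$$
By (10) and (11), the rows outside $P_B$ contribute at most $4M^6\Delta/\epsilon\le\Delta/(4M)$ to the decrease.

*Step 2: the box is pending.* Divide $P_B$ into at most two sets $P$, on each of which $v-u=\xi\cdot z$ for a single $\xi\in\{\xi^{n-1},\xi^n\}$. Let $\xi^*=\xi+se_i\in\mathcal X_n$ minimize $F$ on the coordinate line. The correction $w_P=s\mathbf 1_Pp_B\otimes q_B$ decreases $J_\epsilon$ by $\mathbb P(P)g_i(\xi)/Q$.

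The matrix $Z=\mathbf 1_Pw-w_P$ has rank at most $2$. Strong convexity and Lemma 4.4(iii) give
$$J_\epsilon(v+\mathbf 1_Pw)-J_\epsilon(v+w_P)\ge-\sqrt2\,\|\mathbf 1_PG_{\xi^*}\|_{op}\|Z\|+\tfrac12\|Z\|^2\ge-\Delta/Q^2.$$
The rows of $P_B$ therefore contribute at most
$$2^{-k(i)}Q^{-202}\max_\xi g_i(\xi)+2\Delta/Q^2,$$
where the maximum is over the states present on $P_B$.

If $i\ne i_n$, the first term is at most $(1-1/M)\Delta$ by Proposition 3.2(ii). If $B$ is a done box of $i_n$, it is zero. In both cases, the total decrease is at most
$$\left(1-\frac1M+\frac2{Q^2}+\frac1{4M}\right)\Delta<\Delta,$$
a contradiction. Hence $B$ is a pending box of $i_n$.

*Step 3: identification of the minimizer.* Put $w^*=\varsigma p_B\otimes q_B$, $G^+=J_\epsilon'(v+w^*)$ and $\nu=\|w-w^*\|$. The matrix $G^+$ agrees with $G_{\xi^n}$ on $P_B$ and with $G$ elsewhere. Lemma 4.4 and $\partial_{i_n}F(\xi^n)=0$ give
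$$G^+q_B=0,\qquad(G^+)^*p_B=0,\qquad\|\mathbf 1_{P_B}G^+\|_{op}\le\frac{\sqrt\Delta}Q,\qquad\|G^+\|_{op}\le2M\sqrt\Delta.$$
In particular $(G^+,w^*)=0$. Also, $w^*$ vanishes where $z=0$. The optimality of $w$, the convexity properties of $\phi_\omega$ and (13) yield
$$0\ge J_\epsilon(v+w)-J_\epsilon(v+w^*)\ge(G^+,w)+\frac{\nu^2}2+\frac{\epsilon}{4M^4}\|p_2\|^2,\tag{14}$$
where $p_2=\mathbf 1_{X\setminus P_B}p$.

Let $p_1$ be the part of $\mathbf 1_{P_B}p$ orthogonal to $p_B$, and $q_1$ the part of $q$ orthogonal to $q_B$. Projecting $w-w^*$ in each factor gives $\|p_1\|\le\nu$ and $\|p\|\|q_1\|\le\nu$. By (12), $\|q_1\|\le2M\nu/\sqrt\Delta$. Therefore
$$|(G^+,w)|=|(p_1+p_2,G^+q_1)|\le\frac{2M}Q\nu^2+4M^2\nu\|p_2\|\le\left(\frac{2M}Q+\frac14\right)\nu^2+16M^4\|p_2\|^2.$$
Since $Q>8M$ and $\epsilon\ge64M^8$, inequality (14) forces $\nu=0$. ■

**Corollary 5.3.** *There is an absolute constant $c>0$ such that, for every sufficiently large rational $\epsilon$, there are matrices $a\le u\le b$ with $0<\operatorname{rank}u\le\epsilon$ for which:*

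*(i) every purely progressive sequence has $\|u-u_m\|\ge\|u\|$ for $m\le\exp(\epsilon^c)$;*

*(ii) every updated sequence has $\|u-u_m\|\le\|u\|/2$ for $m\ge16\epsilon(1+2\epsilon)$.*

*Proof.* Apply Theorem 5.1 with $N=\lfloor\epsilon^{1/C}\rfloor$ and $c=1/(2C)$, and use Proposition 2.2(ii). ■

**Remark 5.4.** *Suppose that an estimate $\|u-u_m\|\le(\epsilon r)^Am^{-\alpha(\epsilon)}\|u\|$, with $A>0$ fixed, holds for all admissible matrices of rank $r$ and all purely progressive sequences. Then (i) forces $\alpha(\epsilon)\le2A\epsilon^{-c}\log\epsilon$ for large rational $\epsilon$. The degeneration of the exponent in Proposition 2.2(i) is thus unavoidable.*

**Remark 5.5.** *The bounds can be made strict, $a<u<b$, if the conclusion of Theorem 5.1 is weakened to $\|u-u_m\|\ge0.99\|u\|$. Widen all the intervals by an amount tending to $0$. The functionals converge locally uniformly, the iterates stay bounded, and $\mathcal R_1$ is closed. Every limit point of the first $2^N$ iterates is therefore the beginning of a purely progressive sequence for the original bounds.*

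**Remark 5.6.** *Theorem 5.1 extends to tensors of any order $d\ge3$, by taking $u$, $a$ and $b$ constant along the additional dimensions. An optimal elementary tensor must be optimal on every matrix slice. Its slices are proportional, hence equal by strict convexity.*

## 6. Conclusion

We have shown that the purely progressive construction of [8], with variable bounds on the components, can make no progress in the error during a number of steps exponential in a power of the penalty parameter. Its convergence theorem therefore cannot be completed by a bound on the number of terms that is polynomial in $\epsilon$ and in the rank, and independent of the size of the tensor. For matrices, one update per step provides such a bound.

The constant $c$ given by the proof is very small, and its best value, which is at most $1/2$, remains unknown. The example is far too large for computation, and it uses two-sided bounds that vary with the component. Whether the same stagnation occurs for constant bounds such as $0\le v\le1$, or for a single obstacle, is not settled here.
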